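# The Exact Minimax Variance of Federated Risk Estimation under Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Cui, Xu and Cheng showed that their federated estimate of the target risk has the least asymptotic variance among convex combinations of the source estimates. We determine the least variance over all federated procedures in the same setting, without smoothness assumptions. The local asymptotic minimax constant is the value of an explicit problem of splitting the loss among the sources. An exactly unbiased one-round estimate attains it, and can improve on the earlier variance by an arbitrarily large factor. Interactive protocols cannot do better unless they use a constant fraction of the bits needed to publish the validation features. The constant can exceed the semiparametric efficiency bound for pooled data by an arbitrarily large factor.

**Keywords:** Federated learning; covariate shift; local minimax risk; communication complexity.

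## 1. Introduction

Under covariate shift, the risk of a model on an unlabeled target population can be estimated by reweighting labeled source data. When the sources are hospitals that keep their records private, each one learns its own density ratio to the target and reports a summary. Xu et al. [1] combine these summaries by inverse-variance weighting and call the result FedDAE. Their main result, Theorem 2 of [1], states that FedDAE is asymptotically unbiased and has the smallest asymptotic variance in the class FedLE of convex combinations of the local estimates.

FedLE is a small class. With pooled data one would give each record a weight that depends on the density ratios of all sources at that record. A federated source, however, knows only its own ratio, and the other ratios may be too irregular to transmit. This leaves open which variance is optimal in a federation.

In this paper we answer that question exactly. Suppose that source $j$ holds a share $\rho_j$ of the validation data and has density ratio $r_j$. Let $\ell$ be the loss, and let $S$ be a public summary of the features that includes the prediction. The optimal constant is
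$$V_{\rm fed}=\inf_{a_1+\dots+a_K=\ell}\ \sum_{j=1}^K\frac1{\rho_j}\,\mathbb E_T\Big[r_j\operatorname{Var}_T\big(a_j(S,Y)\mid S,r_j\big)\Big].$$

**Related Work.** The weights of FedDAE go back to Agarwal et al. [2] and Nomura and Saito [3]. Weights that vary with the features and sum to one, and their use with control variates, come from multiple importance sampling [4, 5]. Huh and Seo [6] recently adapted optimal weights of this kind to off-policy evaluation.

The closest efficiency result is due to Kallus, Saito and Uehara [7]. They derive the pooled semiparametric bound and attain it by cross-fitting, when the pooled density is known or the nuisance estimates satisfy a product rate condition. The federated procedures of Guo, Karimireddy and Jordan [8] and of Li and Duan [9] circulate the fitted density models of all sites and also impose rate conditions. Our estimate uses the ideas of [4, 5, 7], but never evaluates one source's ratio on another source's record. Our lower bound shows that, without such structure, the pooled bound is in general not attainable locally uniformly.

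Robins and Ritov [10] showed that efficiency bounds can fail to be uniformly attainable without smoothness, and we borrow their device of randomizing over many small cells. The loss found here has a different cause: it occurs even where pooling would attain the bound. Estimation from separately compressed data is surveyed by Han and Amari [11]. Hadar, Liu, Polyanskiy and Shayevitz [12], building on [13], proved that $B$ interactive bits carry $O(B)$ Fisher information about a correlation. Our Lemma 1 is a sparse counterpart that gains a logarithmic factor, and our reduction to independent inputs adapts their use of common randomness. To our knowledge, the constant $V_{\rm fed}$ and its optimality are new.

**Contributions.**

- We construct a one-round estimate, FedSE, that is exactly unbiased and attains $V_{\rm fed}$ locally uniformly, for all summaries $S$ at once.
- We prove a matching lower bound for all federated protocols, including biased, nonlinear and interactive ones.
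- We find the order of communication at which this bound can first be beaten.
- We show that FedSE attains the pooled bound at each fixed distribution. For ratios bounded away from zero, this extends to root-$n$ consistent ratio estimates and a finite target sample.

Sec. 2 gives the setting and the results, Sec. 3 works out two examples, and Sec. 4 concludes. All proofs are in the appendix.

## 2. Method

### 2.1. FedCS setting

We use the federated covariate shift (FedCS) setting of [1]. After rescaling, features lie in $\mathcal X=[0,1]^d$, outputs lie in a compact set $\mathcal Y\subset[0,1]$, and the loss $L:[0,1]^2\to[0,1]$ is continuous. The feature distributions of the target and the sources are $P_T$ and $P_1,\dots,P_K$.

**Assumption 1.** $P_T\ll P_j$ and $r_j=dP_T/dP_j\le C$ for every $j$.

**Assumption 2.** The target and all sources share one conditional distribution of $Y$ given $X$.

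We fix $P_T$. An *instance* consists of $P_1,\dots,P_K$ and a conditional distribution satisfying these assumptions. Write $\mathbb E_T$ and $\mathbb E_j$ for expectations under the joint laws, so that $\mathbb E_j[r_jg]=\mathbb E_Tg$.

Fix a hyperparameter and let $h:\mathcal X\to[0,1]$ be the Borel predictor being validated. It is common to the sources, as is implicit in [1], where all sources estimate the same risk. Put
$$\ell=L(h(X),Y),\qquad \mu(X)=\mathbb E_T[\ell\mid X],\qquad f_T=\mathbb E_T\ell .$$

The analysis in [1] lets the training, density-estimation and target samples tend to infinity before the validation samples. In that limit $P_T$ and $h$ are public and source $j$ knows $r_j$. We work in this regime, and return to estimated ratios in Remark 1 and Corollary 1.

Source $j$ has $n_j\ge2$ i.i.d. validation records, independent across sources, with $n_j$ even. Let $n=\sum_jn_j$ and $\rho_j=n_j/n$. In limits, $K$ and the $\rho_j$ are fixed.

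**Definition 1.** In a *$B$-bit protocol*, source $j$ holds $P_j$, $r_j$ and its validation records. The sources may use public and private randomness. They broadcast at most $B$ bits in total, over any number of rounds. The next speaker and the final estimate are determined by the bits sent so far and the public randomness.

### 2.2. Estimation of the target risk function

Let $\operatorname{Div}_j=\min_\eta\operatorname{Var}_j(r_j\ell+\eta(r_j-1))$. With variances multiplied by $n$, Theorem 2 of [1] says that FedDAE attains the minimum over FedLE, namely
$$V_{\rm DA}=\Big(\sum_j\rho_j/\operatorname{Div}_j\Big)^{-1}.$$
The pooled semiparametric bound of [7], for known $P_T$, is
$$V_*=\mathbb E_T\big[\bar r\,(\ell-\mu)^2\big],\qquad \bar r=\Big(\sum_j\rho_j/r_j\Big)^{-1},$$
where $\bar r=0$ if some $r_j$ vanishes.

#### 2.2.1. The federated variance bound

**Definition 2.** A *summary* is a Borel map $S:\mathcal X\to[0,1]^{d_S}$ with first coordinate $h$. The *profile* of an instance is the target law $\Lambda$ of $(S(X),r(X),Y)$, where $r=(r_1,\dots,r_K)$. We write $\mathcal P(\Lambda,\delta)$ for the set of instances whose profile is within 1-Wasserstein distance $\delta$ of $\Lambda$.

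The basic choice is $S=h$. The profile then records the joint behavior of predictions, ratios and outputs, and places no further restriction on how they vary over $\mathcal X$.

**Definition 3.** The *federated bound* is
$$V_{\rm fed}(\Lambda)=\inf_{a,b}\sum_j\rho_j^{-1}\,\mathbb E_\Lambda\Big[r_j\big(a_j(S,Y)-b_j(S,r_j)\big)^2\Big],\tag{1}$$
where the infimum is over bounded Borel functions with $\sum_ja_j(s,y)=L(s_1,y)$. We also put
$$V_{\rm pool}(\Lambda)=\mathbb E_\Lambda[\bar r\operatorname{Var}_\Lambda(\ell\mid S,r)].$$

Minimizing (1) over $b$ gives the formula in the introduction. FedLE corresponds to taking each $a_j$ proportional to $\ell$ and each $b_j$ constant.

**Proposition 1.** For every instance and summary,
$$V_*\le V_{\rm pool}(\Lambda)\le V_{\rm fed}(\Lambda)\le V_{\rm DA}.$$
If $S(x)=(h(x),x)$, then $V_{\rm fed}(\Lambda)=V_*$.

#### 2.2.2. FedSE

For an integer $J\ge1$, let $\phi$ be the vector of the $D=(J+1)^{d+1}$ multilinear hat functions on the grid of mesh $1/J$ in $[0,1]^{d+1}$. They are nonnegative and sum to one. Source $j$ can compute
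$$Z_j=r_j(X)\big(\ell,\ \phi(X,Y),\ -\phi(X,r_j(X)/C)\big),\qquad m_j=\big(0,\ 0,\ \mathbb E_T\phi(X,r_j(X)/C)\big).$$

Let $\mathcal C$ be the set of $c=(c_1,\dots,c_K)$ with $c_j=(1,\alpha_j,\beta_j)$, $\alpha_j,\beta_j\in[-J,J]^D$ and $\sum_j\rho_j\alpha_j=0$. Each $c\in\mathcal C$ defines functions
$$a_j^c=\rho_j\big(\ell+\alpha_j^\top\phi(X,Y)\big),\qquad b_j^c=\rho_j\beta_j^\top\phi(X,r_j(X)/C),$$
with $\sum_ja_j^c=\ell$. Set
$$G(c)=\sum_j\rho_j\mathbb E_j(c_j^\top Z_j)^2=\sum_j\rho_j^{-1}\mathbb E_T\big[r_j(a_j^c-b_j^c)^2\big].$$

Each source divides its records into two equal folds. Let $\bar Z_j^k$ and $\hat\Sigma_j^k$ be the averages of $Z_j$ and $Z_jZ_j^\top$ on fold $k\in\{1,2\}$. The *federated splitting estimate* (FedSE) is defined by
$$\hat c^{\,k}=\arg\min_{c\in\mathcal C}\sum_j\rho_j\big(c_j^\top\hat\Sigma_j^kc_j+n^{-1}\|c_j\|_2^2\big),\tag{2}$$
$$\hat f_{\rm SE}=\frac12\sum_{k=1}^2\sum_j\rho_j\,(\hat c_j^{\,3-k})^\top(\bar Z_j^k+m_j).\tag{3}$$
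It depends on neither $S$ nor $\Lambda$.

**Theorem 1.**

(i) For every instance and all $K$, $J$ and $n_j$, we have $\mathbb E\hat f_{\rm SE}=f_T$ and
$$\sqrt{n\operatorname{Var}\hat f_{\rm SE}}\le\sqrt{\min_{\mathcal C}G}+\Big(60\,C^2DJ^2\sqrt{K/n}\Big)^{1/2}.$$

(ii) Let $J\to\infty$ with $J\le\log n$. For every summary $S$ and every profile $\Lambda$,
$$\lim_{\delta\to0}\limsup_{n\to\infty}\sup_{\mathcal P(\Lambda,\delta)}n\,\mathbb E(\hat f_{\rm SE}-f_T)^2\le V_{\rm fed}(\Lambda).$$
This remains true when the messages are rounded to $O(KD^2\log n)$ bits in total.

**Remark 1.** The criterion in (2) is strictly convex, so (3) is a bounded continuous function of the messages. Suppose that source $j$ uses estimates of $r_j$ and $h$, with values in $[0,C]$ and $[0,1]$, that are consistent in $L^1(P_j)$, and computes $m_j$ from an independent target sample. For fixed $n_j$, the messages converge in probability as the auxiliary samples grow. The mean and variance of the estimate therefore converge to those of (3). So Theorem 1(i) holds in the iterated limit of [1].

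**Corollary 1.** Fix an instance and let $J\to\infty$ with $J\le\log n$.

(i) $n\operatorname{Var}\hat f_{\rm SE}\to V_*$ and $\sqrt n(\hat f_{\rm SE}-f_T)\Rightarrow N(0,V_*)$.

(ii) Suppose that the $r_j$ are bounded away from zero, that the $m_j$ are computed from $n_T$ independent target features, and that $J\le\log n_T$. Put $\varepsilon_n=n^{-1/2}+n_T^{-1/2}$. Replace $r_j$ by an estimate $\hat r_j:\mathcal X\to[0,C]$, independent of these features and of the validation data, with $\|\hat r_j-r_j\|_{L^2(P_j)}=O_P(\varepsilon_n)$. Then
$$\hat f_{\rm SE}-f_T=\frac1n\sum_{j,i}\bar r(X_{j,i})\big(\ell_{j,i}-\mu(X_{j,i})\big)+\frac1{n_T}\sum_i\big(\mu(X_{T,i})-f_T\big)+o_P(\varepsilon_n).$$

#### 2.2.3. Optimality among all protocols

The lower bound requires that the summary leave some part of the features unobserved.

**Assumption 3.** There is a Borel map $U:\mathcal X\to[0,1]$ such that, under $P_T$, $U(X)$ is uniform and independent of $S(X)$.

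By the conditional probability integral transform, this holds whenever the conditional laws of $X$ given $S(X)$ have no atoms. One example is $S=h$ for a linear model, when $d\ge2$ and $P_T$ has a density.

We prove the lower bound even when each feature needs only a finite description. For $M$ a power of two, divide $[0,1]^{d_S+1}$ into cubes of side $1/M$. An instance has *resolution $M$* if each $r_j$ is $P_T$-a.e. a function of the cube containing $(S(X),U(X))$. Given sequences $B_n$ and $M_n$, define
$$R_n(\delta)=\inf_{B_n\text{-bit protocols}}\ \ \sup_{\substack{\text{instances in }\mathcal P(\Lambda,\delta)\\ \text{of resolution }M_n}}n\,\mathbb E(\hat f-f_T)^2 .$$
The following is our main result.

**Theorem 2.** Let Assumption 3 hold, let $\Lambda$ be the profile of an instance with $\max_j\sup r_j<C$, and let $M_n/n\to\infty$.

(i) If $B_n=o(n\log(M_n/n))$, then $\liminf_nR_n(\delta)\ge V_{\rm fed}(\Lambda)$ for every $\delta>0$. If also $B_n/\log n\to\infty$, then
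$$\lim_{\delta\to0}\liminf_{n\to\infty}R_n(\delta)=\lim_{\delta\to0}\limsup_{n\to\infty}R_n(\delta)=V_{\rm fed}(\Lambda),$$
and FedSE with slowly growing $J$ attains this value.

(ii) If $B_n\ge\zeta\,(d_S+1)\,n\log_2M_n$ for a constant $\zeta\in(0,1]$, then
$$\lim_{\delta\to0}\limsup_{n\to\infty}R_n(\delta)\le\zeta V_{\rm pool}(\Lambda)+(1-\zeta)V_{\rm fed}(\Lambda).$$

Publishing the cube of every validation feature costs $(d_S+1)n\log_2M_n$ bits. Suppose that $M_n\ge n^2$ and $V_{\rm pool}<V_{\rm fed}$. Then every fixed fraction of this cost suffices to beat FedSE, and no vanishing fraction does. If the resolution is unrestricted, the lower bound holds for every sequence of finite budgets, because $M_n$ can be chosen as large as needed.

Corollary 1 is compatible with Theorem 2, since it concerns one fixed instance. When $V_*<V_{\rm fed}$, Theorem 2 shows that no protocol within the budget in (i) can make that convergence locally uniform.

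### 2.3. FedSE algorithm

**Algorithm 1.**

1. Source $j$ obtains its density ratio, as in [1], and divides its validation records into two folds.
2. It sends $n_j$, $m_j$, $\bar Z_j^1$, $\bar Z_j^2$, $\hat\Sigma_j^1$ and $\hat\Sigma_j^2$ to the target.
3. The target solves the two convex quadratic programs (2) and returns (3).

As with FedDAE, each source sends one message and receives nothing from the other sources.

## 3. Examples

Take $K=2$, $\rho_1=\rho_2=1/2$ and $P_T$ uniform on $[0,1]$. Let $S=h\equiv0$ and use the absolute loss, so that $\ell=Y$. For $0<\varepsilon<1/2$, source $j$ has density $2(1-\varepsilon)$ on the $j$th half of $[0,1]$ and $2\varepsilon$ on the other half. On the $j$th half, let $Y=1/2\pm s_j$ with equal probabilities. Then $\bar r=1$, $\mu=1/2$, and
$$V_*=V_{\rm pool}=\frac{s_1^2+s_2^2}2,\qquad \operatorname{Div}_j=\frac{s_j^2}{4(1-\varepsilon)}+\frac{s_{3-j}^2}{4\varepsilon}.$$

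**Case 1:** $s_1=1/2$, $s_2=1/4$. Each of $Y$, $r_1$ and $r_2$ identifies the half containing $X$. With $w_j=\rho_j/r_j$, the choice $a_j=w_jY$, $b_j=w_j/2$ is therefore admissible in (1). It gives $V_{\rm fed}=V_*=5/32$, whereas $V_{\rm DA}\ge1/(64\varepsilon)$. The gain over FedDAE is unbounded as $\varepsilon\to0$.

**Case 2:** $s_1=s_2=1/2$. Now $Y$ is binary and independent of $X$. Every $a_j$ is affine in $Y$, and equal slopes are optimal. Hence $V_{\rm fed}=V_{\rm DA}=1/(16\varepsilon(1-\varepsilon))$, whereas $V_{\rm pool}=V_*=1/4$. By Theorem 2, the cost of keeping the records local is unbounded as $\varepsilon\to0$.

*Table 1. Values of the formulas at $\varepsilon=0.01$.*

| | $V_*=V_{\rm pool}$ | $V_{\rm fed}$ | $V_{\rm DA}$ |
|---|---|---|---|
| Case 1 | 0.156 | 0.156 | 2.58 |
| Case 2 | 0.250 | 6.31 | 6.31 |

## 4. Conclusion

In the FedCS setting, the local minimax variance for the target risk is $V_{\rm fed}$. One short message per source attains it. At resolution $M_n\ge n^2$, improving on it requires communication of the same order as publishing the features. The asymptotic statements keep $K$ fixed, and the uniform upper bound is proved in the regime of [1], where each source has learned its own ratio. We have not determined the exact constant for the larger budgets in Theorem 2(ii).

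## Appendix

Throughout, $\|\cdot\|$ is the $L^2$ norm of a random variable. We write $w_j=\rho_j\bar r/r_j$, and set $w_j=\rho_j$ on the $P_T$-null set where some ratio vanishes. Thus $\sum_jw_j=1$.

### A1. Lemma 1

*Let $A_1,\dots,A_N,A_1',\dots,A_N'$ be independent and finitely valued. Let $\Pi$ be a function of $(A,A')$ with at most $2^B$ values, each of whose level sets is the product of a set of values of $A$ and a set of values of $A'$. Suppose that $g_u=g_u(A_u,A_u')$ satisfies*
$$\mathbb E[g_u\mid A_u]=0,\qquad |g_u|\le\mathbf 1\{A_u\in E_u\},\qquad \mathbb P(A_u\in E_u)=\tau\le e^{-4}.$$
*Then*
$$\Big\|\mathbb E\Big[\sum_ug_u\,\Big|\,\Pi\Big]\Big\|^2\le N\tau^{3/2}+\frac{10B}{\log(1/\tau)}.$$

**Proof.** Given $\Pi$, the vectors $A$ and $A'$ are independent. Let $Q_{a,b}$ denote conditional expectation given $(\Pi,A_{\le a},A'_{\ge b})$. Conditional independence gives $Q_{a,b}Q_{a',b'}=Q_{\min(a,a'),\max(b,b')}$. Hence the operators
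$$\mathsf D_u=(Q_{u,1}-Q_{u-1,1})(Q_{N,u}-Q_{N,u+1})$$
are mutually orthogonal projections, each orthogonal to $\mathbb E[\cdot\mid\Pi]$.

The two factors of $\mathsf D_u$ commute. The first annihilates $g_{u'}$ for $u'<u$, and the second does so for $u'>u$. So $g=\sum_ug_u$ satisfies $\mathsf D_ug=\mathsf D_ug_u$. Since $\|g\|^2=\sum_u\|g_u\|^2$, Bessel's inequality gives
$$\|\mathbb E[g\mid\Pi]\|^2\le\sum_u\big(\|g_u\|^2-\|\mathsf D_ug_u\|^2\big).$$

Put $W_u=(\Pi,A_{<u},A'_{>u})$. Expanding $\mathsf D_u$ shows that the $u$th summand equals
$$\|\mathbb E[g_u\mid W_u,A_u]\|^2+\|\mathbb E[g_u\mid W_u,A_u']\|^2-\|\mathbb E[g_u\mid W_u]\|^2 .$$

Let $p_u=\mathbb P(A_u\in E_u\mid W_u)$. Let $d_u$ and $d_u'$ be the Kullback–Leibler divergences of the laws of $A_u$ and $A_u'$ given $W_u$ from their unconditional laws. Given $W_u$, these two variables are independent. Therefore $|\mathbb E[g_u\mid W_u,A_u']|\le p_u$. By $\mathbb E[g_u\mid A_u]=0$ and Pinsker's inequality,
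$$\mathbb E[g_u\mid W_u,A_u]^2\le\mathbf 1\{A_u\in E_u\}\min(1,2d_u').$$
The $u$th summand is thus at most $\mathbb E[p_u^2+p_u\min(1,2d_u')]$.

Write $\lambda=\log(1/\tau)\ge4$. If $p_u>\sqrt\tau$, data processing gives $d_u\ge p_u(\log(p_u/\tau)-1)\ge p_u\lambda/4$. In all cases, therefore,
$$p_u^2+p_u\min(1,2d_u')\le\sqrt\tau\,p_u+2\sqrt\tau\,d_u'+8d_u/\lambda .$$
By conditional independence and the chain rule, $\sum_u\mathbb Ed_u=I(A;\Pi)\le B$ and $\sum_u\mathbb Ed_u'=I(A';\Pi)\le B$. Finally, $\mathbb Ep_u=\tau$ and $\sqrt\tau\le1/\lambda$. Summing over $u$ proves the lemma. ∎

### A2. Proof of Proposition 1

The first inequality is the law of total variance, since $\bar r$ is a function of $r$ and $(S,r)$ is a function of $X$.

For the second, Cauchy–Schwarz gives
$$\sum_j\rho_j^{-1}r_j(a_j-b_j)^2\ge\bar r\Big(\ell-\sum_jb_j\Big)^2,$$
and $\sum_jb_j$ is a function of $(S,r)$.

For the third, the conditional laws given $(S,r_j)$ agree under source $j$ and the target on $\{r_j>0\}$. Hence, for every $\eta$,
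$$\mathbb E_T[r_j\operatorname{Var}_T(\ell\mid S,r_j)]=\mathbb E_j\operatorname{Var}_j\big(r_j(\ell+\eta)\mid S,r_j\big)\le\operatorname{Var}_j\big(r_j(\ell+\eta)\big).$$
Taking $a_j=\lambda_j\ell$ with $\sum_j\lambda_j=1$ yields $V_{\rm fed}\le\sum_j\lambda_j^2\operatorname{Div}_j/\rho_j$. The minimum of the right side is $V_{\rm DA}$.

If $S=(h,X)$, then $a_j=w_j\ell$ and $b_j=w_j\mu$ are admissible and give the value $V_*$. ∎

### A3. Proof of Theorem 1

(i) For every $c\in\mathcal C$,
$$\sum_j\rho_jc_j^\top(\mathbb E_jZ_j+m_j)=\sum_j\mathbb E_Ta_j^c=f_T .$$
Since $\hat c^{\,3-k}$ is independent of fold $k$, the estimate is unbiased.

We have $\|Z_j\|_2^2\le3C^2$ and $\|c_j\|_2^2\le3DJ^2$. The expected Frobenius norm of $\hat\Sigma_j^k-\mathbb E_jZ_jZ_j^\top$ is at most $3C^2\sqrt{2/n_j}$, and $\sum_j\rho_jn_j^{-1/2}\le\sqrt{K/n}$. Therefore
$$\mathbb E\sup_{c\in\mathcal C}\Big|\sum_j\rho_jc_j^\top\hat\Sigma_j^kc_j-G(c)\Big|\le9\sqrt2\,C^2DJ^2\sqrt{K/n}.$$
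Let $c^*$ minimize $G$ on $\mathcal C$. The penalty in (2) is at most $3DJ^2/n$, and $C\ge1$, so
$$\mathbb EG(\hat c^{\,k})-G(c^*)\le30\,C^2DJ^2\sqrt{K/n}.\tag{4}$$

Since $G$ is a nonnegative quadratic form and $\mathcal C$ is convex, $G(c-c^*)\le G(c)-G(c^*)$ on $\mathcal C$. Write $\hat f_{\rm SE}-f_T=T+(T_1+T_2)/2$, where $T$ is the error of (3) with both coefficient vectors replaced by $c^*$, and
$$T_k=\sum_j\rho_j(\hat c_j^{\,3-k}-c_j^*)^\top(\bar Z_j^k-\mathbb E_jZ_j).$$
Then $n\|T\|^2\le G(c^*)$ and $n\|T_k\|^2\le2\,\mathbb EG(\hat c^{\,3-k}-c^*)$. The triangle inequality and (4) prove (i).

(ii) The second term of the bound in (i) tends to zero, so it suffices to bound $\min_{\mathcal C}G$. Fix $\varepsilon>0$. Continuous functions are dense in $L^2$, so some continuous admissible $(a,b)$ has objective at most $V_{\rm fed}(\Lambda)+\varepsilon$ in (1). Here we approximate $a_1,\dots,a_{K-1}$ and define $a_K$ by the constraint. The integrand is continuous on a compact set. For small $\delta$, the objective of $(a,b)$ is therefore at most $V_{\rm fed}(\Lambda)+2\varepsilon$ throughout $\mathcal P(\Lambda,\delta)$.

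By the theorems of Lusin and Tietze, there is a continuous $S':\mathcal X\to[0,1]^{d_S}$ with $P_T(S'\ne S)$ as small as we wish. Let $\alpha_j$ and $\beta_j$ be the grid values of the continuous functions
$$(x,y)\mapsto a_j(S'(x),y)/\rho_j-L(S_1'(x),y),\qquad (x,z)\mapsto b_j(S'(x),Cz)/\rho_j .$$
For large $J$ this defines a point $c\in\mathcal C$. On $\{S'=S\}$, the functions $a_j^c$ and $b_j^c$ converge to $a_j(S,Y)$ and $b_j(S,r_j)$, uniformly in the arguments and the instance. Elsewhere they are bounded by a constant that does not depend on $S'$, $J$ or the instance. Thus $G(c)\le V_{\rm fed}(\Lambda)+3\varepsilon$ on $\mathcal P(\Lambda,\delta)$ for large $J$.

Finally, round all transmitted entries to multiples of $n^{-2}$. This uses $O(KD^2\log n)$ bits. It changes the criterion in (2), and the value of (3) at given coefficients, by $O(D^2J^2n^{-2})$. So the right side of (4) changes by $o(1)$, and the estimate acquires an additional error $o(n^{-1/2})$. ∎

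### A4. Proof of Corollary 1

Put $\psi_j^c=a_j^c-b_j^c$ and $\psi_j^*=w_j(\ell-\mu)$. Since $\sum_jb_j^c$ is a function of $X$,
$$\sum_j\rho_j^{-1}\mathbb E_T[r_j\psi_j^*\psi_j^c]=\mathbb E_T\Big[\bar r(\ell-\mu)\Big(\ell-\sum_jb_j^c\Big)\Big]=V_*.$$
The same holds with $\psi_j^*$ in place of $\psi_j^c$. Hence
$$G(c)-V_*=\sum_j\rho_j^{-1}\mathbb E_j\big(r_j\psi_j^c-r_j\psi_j^*\big)^2 .\tag{5}$$
By (5), Proposition 1 and the argument in A3 with $S=(h,X)$, we have $\min_{\mathcal C}G\to V_*$.

(i) By (4), the expectation of (5) at $\hat c^{\,k}$ tends to zero. Conditioning on the other fold shows that $\hat f_{\rm SE}-f_T$ differs by $o(n^{-1/2})$ in $L^2$ from
$$n^{-1}\sum_{j,i}\bar r(X_{j,i})\big(\ell_{j,i}-\mu(X_{j,i})\big).$$
This is an average of bounded independent centered variables, and its variance is $V_*/n$. Both claims follow.

(ii) Let $\hat b_j^c$ and $\hat\psi_j^c$ be defined with $\hat r_j$ in place of $r_j$. All these functions are $O(J)$, and $z\mapsto\beta_j^\top\phi(x,z)$ is $2J^2$-Lipschitz. Uniformly on $\mathcal C$, the replacement therefore changes $\psi_j^c$ and $r_j\psi_j^c$ by $O_P(J^2\varepsilon_n)$ in $L^2(P_j)$, and changes $G$ by $O_P(J^3\varepsilon_n)=o_P(1)$.

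Applying (4) conditionally on the $\hat r_j$ gives $G(\hat c^{\,k})\to V_*$ in probability. Evaluate $\hat\psi_j$ and $\hat b_j$ at $\hat c^{\,3-k}$. The source and target $L^2$ norms are equivalent, so (5) shows that
$$\hat\psi_j\to\psi_j^*,\qquad \hat r_j\hat\psi_j\to r_j\psi_j^*,\qquad \sum_j\hat b_j\to\mu$$
in these norms, in probability.

Let $\mathbb P_j^k$ and $\mathbb P_T$ denote sample averages over fold $k$ of source $j$ and over the target features. The error of the estimate from fold $k$ is
$$\sum_j(\mathbb P_j^k-\mathbb E_j)[\hat r_j\hat\psi_j]+(\mathbb P_T-\mathbb E_T)\sum_j\hat b_j+\sum_j\mathbb E_j\big[(\hat r_j-r_j)(\hat\psi_j-\psi_j^*)\big],$$
where we used $\mathbb E_j[\psi_j^*\mid X]=0$. The last term is $o_P(\varepsilon_n)$ by Cauchy–Schwarz. By the conditional Chebyshev inequality, replacing the functions in the first two terms by their limits costs $o_P(\varepsilon_n)$. Averaging over the folds proves (ii). ∎

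### A5. Proof of Theorem 2(i)

The upper bound is Theorem 1(ii), with $J\to\infty$ so slowly that $D^2\log n=o(B_n)$. For the lower bound, assume $V_{\rm fed}(\Lambda)>0$, fix $\delta>0$ and write $M=M_n$. Let $P_j^0$ and $r_j^0$ be the source distributions and ratios of the given instance with profile $\Lambda$.

**Step 1: a finite profile.** Let $\eta$ be a small negative power of two. Let $\sigma$ be the dyadic cube of side $\eta$ containing $S$, let $\xi_j=\lceil r_j/\eta\rceil$, and let $y$ be the nearest point to $Y$ in a finite $\eta$-net of $\mathcal Y$. For each of these variables, discard the values of probability zero.

Let $\pi^0$ be the law of $(\sigma,\xi_1,\dots,\xi_K,y)$ under $\Lambda$, and let $\pi^\otimes$ be the product of its $K+2$ marginals. Then $\pi=(1-\eta)\pi^0+\eta\pi^\otimes$ is strictly positive on a finite product set and has the same marginals. Define
$$z_j=\frac{\mathbb E_\Lambda[1/(\eta\xi_j)]}{\mathbb E_\Lambda[1/r_j]},\qquad q_j(\xi_j)=z_j\eta\xi_j,\qquad \bar\ell(\sigma,y)=\mathbb E_T[L(h(X),y)\mid S(X)\in\sigma].$$
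We have $z_j\le1$. Since $\mathbb E_\Lambda[1/r_j]\le1$, dominated convergence gives $z_j\to1$ as $\eta\to0$. Moreover,
$$z_jr_j\le q_j\le r_j+\eta,\qquad \mathbb E_\pi[1/q_j]=\mathbb E_\Lambda[1/r_j].\tag{6}$$
In particular, $\max q_j<C$ for small $\eta$.

Draw $(\sigma,\xi,y)$ from $\pi$, and then draw $S$ from its target law given $\sigma$. The law of $(S,q(\xi),y)$ tends weakly to $\Lambda$ as $\eta\to0$. We take $\eta$ so small that it is within distance $\delta/2$ of $\Lambda$.

Let
$$v=\min\sum_j\rho_j^{-1}\mathbb E_\pi[q_j\psi_j^2],\qquad \psi_j=a_j(\sigma,y)-b_j(\sigma,\xi_j),\quad \sum_ja_j=\bar\ell .\tag{7}$$
This finite-dimensional least-squares problem has a minimizer. Adding $\ell-\bar\ell$ to $a_1$ makes the minimizer admissible in (1). By (6) and $\pi\ge(1-\eta)\pi^0$,
$$\sqrt{V_{\rm fed}(\Lambda)}\le\sqrt{\frac{v}{(1-\eta)\min_jz_j}}+\sqrt{C/\rho_1}\,\|\ell-\bar\ell\|_{L^\infty(\Lambda)} .$$
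Uniform continuity of $L$ now gives
$$\liminf_{\eta\to0}v\ge V_{\rm fed}(\Lambda).\tag{8}$$
Until the end of the proof, $\eta$ is fixed and constants may depend on it.

**Step 2: a least favorable direction.** Let $\pi_j$ be the $(\sigma,\xi_j,y)$-marginal of $\pi$. At a minimizer of (7), put $\kappa_j=\pi_jq_j\psi_j/\rho_j$. Varying $b_j$ shows that $\sum_y\kappa_j=0$. Varying two of the $a_j$ in opposite directions shows that $\kappa_0(\sigma,y)=\sum_{\xi_j}\kappa_j$ does not depend on $j$.

With $e_k$ the uniform distribution on the values of $\xi_k$, set
$$\kappa=\sum_j\kappa_j\prod_{k\ne j}e_k-(K-1)\,\kappa_0\prod_ke_k .$$
The $(\sigma,\xi_j,y)$-marginal of $\kappa$ is $\kappa_j$, and $\sum_y\kappa=0$. For small $t_0$ and $|t|\le t_0$, the distribution $\pi_t=\pi+t\kappa$ is therefore bounded below and has the same $(\sigma,\xi)$-marginal as $\pi$.

Write $\pi_{t,j}=\pi_j+t\kappa_j$, and define
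$$\bar f(t)=\mathbb E_{\pi_t}\bar\ell,\qquad \mathcal I(t)=\sum_j\rho_j\sum_{\sigma,\xi_j,y}\frac{\kappa_j^2}{q_j\pi_{t,j}} .$$
Then $\mathcal I$ is continuous, and
$$\mathcal I(0)=v,\qquad \bar f'(t)=\sum_j\sum_{\sigma,\xi_j,y}a_j\kappa_j=\sum_j\sum_{\sigma,\xi_j,y}\psi_j\kappa_j=v.\tag{9}$$

**Step 3: random instances.** Let $\mathcal N$ be the $P_T$-null set where some $r_j^0$ vanishes or $S$ lies in a discarded cube. Divide its complement into cells $u=(\sigma,i)$, $1\le i\le M$, according to the cube $\sigma$ containing $S$ and the interval of length $1/M$ containing $U$. By Assumption 3, cell $u$ has target mass $\pi(\sigma)/M$, and within it $S$ has its target law given $\sigma$.

Draw independent labels $\xi_u=(\xi_{u1},\dots,\xi_{uK})\sim\pi(\cdot\mid\sigma)$. On cell $u$, let the output have law $\pi_t(\cdot\mid\sigma,\xi_u)$, and put $\tilde P_j=P_T/q_j(\xi_{uj})$. On $\mathcal N$, keep the original output law and put $\tilde P_j=P_j^0$.

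By (6), the total mass $\Gamma_j$ of $\tilde P_j$ has mean one. Let $P_j=\tilde P_j/\Gamma_j$. Its density ratio on cell $u$ is $\Gamma_jq_j(\xi_{uj})$.

By Hoeffding's inequality, the $\Gamma_j$ and the label frequencies within each $\sigma$ are within any fixed distance of their means, except with probability $O(e^{-cM})$. For small $t_0$ and large $n$, outside an event of that probability, the instance therefore lies in $\mathcal P(\Lambda,\delta)$ and has resolution $M$. Its risk $f_T$ is a sum of independent cell contributions, with mean $\bar f(t)$ and variance at most $1/M=o(1/n)$.

Put $\tau=(1+\eta)n/M\to0$. Given the labels, let $O_{uj}(y)$ be independent Poisson variables with means
$$\tau\rho_j\,\pi(\sigma)\,\pi_t(y\mid\sigma,\xi_u)/q_j(\xi_{uj}).$$
Give source $j$ the variables $A_{uj}=(\xi_{uj},O_{uj})$ for all $u$. From them it can compute $P_j$ and $r_j$.

Using private randomness, and without knowing $t$, the source can also simulate its records. It creates $O_{uj}(y)$ records with output $y$ and features drawn from $P_T$ conditioned on cell $u$, and adds an independent Poisson sample on $\mathcal N$. The result is a Poisson process of records with feature intensity $(1+\eta)n_j\tilde P_j$. Except with probability $O(e^{-cn})$ there are at least $n_j$ records, and $n_j$ of them chosen at random form an i.i.d. sample from source $j$. If there are too few records, or its ratio exceeds $C$, the source uses a fixed default input.

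Run any $B_n$-bit protocol on these inputs, with its estimate clipped to $[0,1]$. If $R$ is its worst-case normalized risk in the definition of $R_n(\delta)$, then uniformly in $t$,
$$\sqrt n\,\|\hat f-\bar f(t)\|\le\sqrt R+o(1).\tag{10}$$

**Step 4: the score.** Condition on all public and private randomness. The transcript $\Pi$ is then a function of the $A_{uj}$ with at most $2^{B_n}$ values. Its level sets are products over the sources, since each bit depends only on one source's input and the earlier bits. All bounds below are uniform in the protocol, the conditioned randomness and $|t|\le t_0$.

Put $H=\kappa/\pi_t$ and $H_j=\kappa_j/\pi_{t,j}$. Neither the law of the labels nor the total Poisson mean in a cell depends on $t$. The score of all inputs is therefore
$$\Psi=\sum_{u,j,y}O_{uj}(y)H(\sigma,\xi_u,y),$$
and the Fisher information of $\Pi$ is $\|\mathbb E[\Psi\mid\Pi]\|^2$. Write $\Psi=\Psi_0+\sum_j\Psi_j$, where
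$$\Psi_0=\sum_{u,j,y}O_{uj}(y)H_j,\qquad \Psi_j=\sum_{u,y}O_{uj}(y)(H-H_j).$$

For any function $F$,
$$\mathbb E\sum_yO_{uj}(y)F(\xi_u,y)=\tau\rho_j\sum_{\xi,y}\frac{\pi_t(\sigma,\xi,y)F(\xi,y)}{q_j(\xi_j)}.\tag{11}$$
Since $\sum_y\kappa_j=0$, each cell's contribution to $\Psi_0$ is centered. The cells are independent, and the conditional mean of each contribution given its label is $O(\tau)$. The Poisson variance formula and (11) give
$$\|\Psi_0\|^2=M\tau\,\mathcal I(t)+O(M\tau^2)=(1+\eta)\,n\,\mathcal I(t)+o(n).\tag{12}$$

**Step 5: the transcript captures almost none of $\Psi_j$.** Fix $j\ge1$. Let $g_u$ be the contribution of cell $u$ to $\Psi_j$, and put
$$\Delta(\sigma,\xi,y)=\rho_j\pi_t\,(H-H_j)/q_j .$$
The sum of $\Delta$ over $\xi_{-j}=(\xi_k)_{k\ne j}$ is zero. In particular, $\mathbb Eg_u=0$ by (11).

Call a cell *single* if source $j$ has exactly one record in it and the other sources have none. Let $\theta_u=O(\tau)$ be the sum of all Poisson means in cell $u$, and define $\tilde g_u=e^{\theta_u}g_u\mathbf 1\{u\text{ is single}\}$. For the single configuration with label $\xi$ and output $y$, its probability multiplied by the value of $\tilde g_u$ equals $\tau\Delta(\sigma,\xi,y)$. So $\mathbb E\tilde g_u=0$.

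On single cells, $g_u-\tilde g_u=O(\tau)$. On other cells this difference is bounded by a constant times the number of records, and it vanishes unless there are at least two. Thus $\|g_u-\tilde g_u\|^2=O(\tau^2)$, and by independence
$$\Big\|\Psi_j-\sum_u\tilde g_u\Big\|^2=O(M\tau^2)=o(n).\tag{13}$$

Next define a law $\nu$ for the inputs in one cell. The $K$ labels are independent and uniform. Independently of them, source $j$ has one record with uniform output with probability $\tau$, and has no record otherwise. The other sources have no records. Under $\nu$ the inputs of the sources are independent.

Because $\pi_t$ is bounded below, the true law gives each empty configuration probability at least $\epsilon$, and each single configuration probability at least $\epsilon\tau$, for a constant $\epsilon\in(0,1)$. It therefore dominates $\epsilon\nu$. We may generate each cell by first drawing an independent Bernoulli$(\epsilon)$ variable $\chi_u$, and then using $\nu$ if $\chi_u=1$ and the residual law otherwise.

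Let $N_0$ be the number of pairs $(\xi,y)$. Put $\gamma_u=N_0\Delta/\epsilon$ on single configurations and $\gamma_u=0$ elsewhere. Each single configuration has $\nu$-probability $\tau/N_0$. By Bayes' formula, the conditional expectation of $\chi_u\gamma_u$ given all inputs is $\tilde g_u$. Hence
$$\mathbb E\Big[\sum_u\tilde g_u\,\Big|\,\Pi\Big]=\mathbb E\Big[\sum_u\chi_u\gamma_u\,\Big|\,\Pi\Big].$$

Condition further on all $\chi_u$ and on the inputs in the cells with $\chi_u=0$. By Jensen's inequality this can only increase the $L^2$ norm of the right side. The remaining $O(M)$ cells are independent with law $\nu$, and the level sets of $\Pi$ are still products.

The function $\gamma_u$ is bounded and vanishes unless source $j$ has a record, an event of $\nu$-probability $\tau$. It has $\nu$-mean zero given $A_{uj}$, because $\sum_{\xi_{-j}}\Delta=0$. Lemma 1 applies to a constant multiple of $\gamma_u$, with source $j$ on one side and all other sources on the other. Together with (13), it gives
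$$\|\mathbb E[\Psi_j\mid\Pi]\|^2=O\Big(M\tau^{3/2}+\frac{B_n}{\log(1/\tau)}\Big)+o(n)=o(n).\tag{14}$$

**Step 6: conclusion.** By (12) and (14), the Fisher information of the transcript satisfies $\mathcal I_\Pi(t)\le(1+\eta)\,n\,\mathcal I(t)+o(n)$.

Take a smooth prior density $\varpi$ on $[-t_0,t_0]$ that vanishes at the endpoints and has finite Fisher information $\mathcal I_\varpi$. The van Trees inequality [14] states that every function $\hat f$ of $\Pi$ satisfies
$$\int\mathbb E_t\big(\hat f-\bar f(t)\big)^2\varpi(t)\,dt\ge\frac{\big(\int\bar f'\varpi\big)^2}{\int\mathcal I_\Pi\,\varpi+\mathcal I_\varpi}.$$
Its regularity conditions hold because $\Pi$ takes finitely many values, whose probabilities are smooth in $t$ and are either always positive or always zero. Averaging over the conditioned randomness and using (9) and (10), we obtain
$$\liminf_nR_n(\delta)\ge\frac{v^2}{(1+\eta)\sup_{|t|\le t_0}\mathcal I(t)} .$$
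Let $t_0\to0$ and then $\eta\to0$. The claim follows from (8) and (9). ∎

### A6. Proof of Theorem 2(ii)

With $g=\mathbb E_\Lambda[\ell\mid S,r]$, we have
$$V_{\rm pool}(\Lambda)=\sum_j\rho_j^{-1}\mathbb E_\Lambda\big[r_jw_j^2(\ell-g)^2\big].$$
Fix $\varepsilon>0$. Approximate $g$ and the $w_j$ boundedly in $\Lambda$-probability by continuous functions of $(S,r)$, keeping the sum of the weights equal to one. Then round their arguments to a fixed, sufficiently fine dyadic grid, and call the resulting functions $\tilde g$ and $\tilde w_j$. By uniform continuity, for small $\delta$,
$$\sum_j\rho_j^{-1}\mathbb E_T\big[r_j\tilde w_j^2(\ell-\tilde g)^2\big]\le V_{\rm pool}(\Lambda)+\varepsilon\quad\text{on }\mathcal P(\Lambda,\delta).$$

Fix $0<\zeta'<\zeta$. Each source sets aside a fraction $\zeta'$ of its records, discarding $O(1)$ records to preserve the proportions, and publishes their cubes of side $1/M_n$. Public randomness supplies $\lceil n\sqrt{\log M_n}\rceil$ further features from $P_T$. Every source announces its rounded ratio on the cubes of all these points, using a fixed value on cubes of target mass zero. This takes $O(1)$ bits per point, and for large $n$ it makes $\tilde g$ and the $\tilde w_j$ known at these points.

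Source $j$ now sends the average of $r_j\tilde w_j(\ell-\tilde g)$ over the records it set aside. The target sums these averages and adds the average of $\tilde g$ over the public features. Since $\sum_j\tilde w_j=1$, the result is unbiased for $f_T$. Its variance is at most
$$\frac{V_{\rm pool}(\Lambda)+\varepsilon}{\zeta'n}+o(1/n).$$

Apply FedSE to the remaining records, and combine the two independent estimates with weights $\zeta'$ and $1-\zeta'$. Rounding the transmitted averages to multiples of $n^{-2}$ has a negligible effect. For large $n$ the total number of bits is at most
$$\zeta'(d_S+1)n\log_2M_n+O\big(n\sqrt{\log M_n}\big)\le B_n .$$
By Theorem 1(ii), the limiting normalized risk is at most $\zeta'(V_{\rm pool}(\Lambda)+\varepsilon)+(1-\zeta')V_{\rm fed}(\Lambda)$. Letting $\varepsilon\to0$ and $\zeta'\to\zeta$ completes the proof. ∎
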